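\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Ov}{\operatorname{Ov}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\PB}{\mathrm{PB}}
\newcommand{\DL}{\mathrm{DL}}
\newcommand{\SF}{\mathrm{SF}}

\title{Replacing Tree Architecture Search by One Forest:\\ Sharp Bounds via Neural Tangent Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The architecture of the trees in a \emph{soft tree ensemble} is usually chosen by trial and error. The \emph{Neural Tangent Kernel} (NTK) identifies architectures that behave identically, but it has not told us how much is at stake in choosing among the others. We determine this for infinite ensembles, by comparing the number of gradient evaluations needed to reach a given test error, up to a fixed tolerance, over all data distributions. With the scaled error function, the best list of $m$ architectures loses a factor $2^{\gamma D/m+O(\log D)}$ to the best tree of depth at most $D$, for an explicit $\gamma>0$. Thus every single architecture is exponentially suboptimal on some task. This loss is caused by giving all trees the same shape. One explicit forest, which mixes the depths $1,4,9,\dots,D$, matches every architecture on every distribution within a factor $O(\sqrt D)$. This is optimal even among the NTKs of all fully connected networks, and trying $m$ forests gains only a factor of order $\log m$. We also show that decision lists of any depth are equivalent, within an absolute constant, to trees of depth two.
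\end{abstract}

\section{Introduction}
Anyone who trains a tree ensemble must first choose the shape of its trees. The number of shapes of depth at most $D$ is doubly exponential in $D$. In practice one tries a few and keeps the best, without knowing how much better an untried shape could have been.

This question can be made precise for \emph{soft trees}~\citep{kontschieder,frosst}, whose splits and leaves are trained together by gradient descent. An infinite ensemble of soft trees is described by its \emph{Neural Tangent Kernel} (NTK)~\citep{jacot,ks22}. Kanoh and Sugiyama~\citep{ks23} computed this kernel for every architecture and found that it depends only on the number of leaves at each depth. They proposed using this fact to remove duplicates from an architecture search. They also showed that the kernel of a decision list, unlike that of a perfect binary tree, does not degenerate with depth.

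These results do not compare the test errors of architectures whose kernels differ. Risk bounds for a given kernel or forest~\citep{barzilai,vu} do not do so either, since comparing two upper bounds does not compare two errors. To our knowledge, it has remained open how many architectures must be tried, which ones, and whether a search is needed at all.

In this paper, we answer these questions for infinite ensembles. The \emph{overhead} of a list of candidates is the largest factor, over all data distributions, by which its best member needs more training than the best architecture to reach nearly the same test error. Table~\ref{tab} collects the answers. We make the following contributions.

\begin{itemize}[leftmargin=*]
\item \textbf{One number compares two architectures on all tasks.}

Up to constants, the largest advantage that one architecture can have over another is the largest ratio between the Taylor coefficients of their normalized kernels (Theorem~\ref{thm:rate}). We assume nothing about the dimension, the input distribution on the sphere, or the target.

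\item \textbf{The value of trying $m$ trees has an exact exponent.}

The best list of $m$ architectures has overhead $2^{\gamma D/m+O(\log D)}$, and we construct such a list (Theorem~\ref{thm:trees}). A polynomial overhead requires on the order of $D/\log D$ trials.

\item \textbf{One forest replaces the search, and it is optimal.}

A fixed mixture of perfect trees of square depths has overhead $O(\sqrt D)$ (Theorem~\ref{thm:forest}). The best list of $m$ forests has overhead of order $\sqrt D/\log(2m)$, and no other dot-product kernels do better (Theorem~\ref{thm:opt}).

\item \textbf{Deep decision lists are equivalent to trees of depth two.}

The advantage of any architecture over depth two is governed by the entropy of its leaves (Proposition~\ref{pro:entropy}). Decision lists avoid degeneracy, but they also gain at most a constant from depth (Corollary~\ref{cor:dl}).
\end{itemize}

\begin{table}[t]
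\centering
\caption{Overhead against all architectures of depth at most $D$, for the scaled error function. The constant $\beta\in(0,1)$ is defined in (\ref{eq:const}). For the scaling factor $\alpha=2$, $\beta\approx0.237$.}
\label{tab}
\begin{tabular}{lll}
\toprule
Candidates & Overhead & \\
\midrule
Perfect binary tree of depth $D$ & $\Theta(D\,2^{(1-\beta)D})$ & Corollary~\ref{cor:dl}\\
Decision list of any depth $\ge2$ & $\Theta(2^{\beta D})$ & Corollary~\ref{cor:dl}\\
Best $m\le D$ architectures & $2^{\beta(1-\beta)D/(2m)+O(\log D)}$ & Theorem~\ref{thm:trees}\\
One forest of square depths & $\Theta(\sqrt D)$ & Theorems~\ref{thm:forest} and~\ref{thm:opt}\\
Best $m\le2^{\sqrt D}$ forests or dot-product kernels & $\Theta(\sqrt D/\log(2m))$ & Theorem~\ref{thm:opt}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}
We recall soft trees and their kernel, and then define the cost of training. As in the training analysis of~\citep{ks23}, inputs are unit vectors in $\mathbb{R}^F$. The dimension $F$ is arbitrary.

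\subsection{Soft Trees}
An \emph{architecture} is a rooted tree with at least two leaves in which every internal node has two children. Let $\mathcal Q(d)$ be its number of leaves at depth $d$, and put $p_d=2^{-d}\mathcal Q(d)$. By Kraft's theorem~\citep{cover}, a finitely supported $\mathcal Q$ comes from an architecture if and only if $\sum_dp_d=1$. We also allow infinite trees with $\sum_dp_d=1$. We write $\mathcal A_D$ for the architectures of depth at most $D$, and $\PB_d$ for the perfect binary tree of depth $d$.

An internal node with parameter $\boldsymbol w$ sends the fraction $\sigma(\boldsymbol w^\top\x)$ of an input to the left and the rest to the right. A tree outputs its leaf values, weighted by the fractions that reach them. An ensemble outputs the sum of $M$ trees divided by $\sqrt M$. All parameters start as independent standard Gaussians.

The \emph{decision function} $\sigma:\mathbb R\to[0,1]$ is any nonconstant Lipschitz function with $\sigma(-z)=1-\sigma(z)$. The main example, used in the experiments of~\citep{ks23}, is the \emph{scaled error function} $\sigma(z)=\frac12+\frac12\operatorname{erf}(\alpha z)$ with $\alpha>0$.

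\subsection{Neural Tangent Kernel}
Let $t=\x^\top\x'$ and let $\boldsymbol u$ be a standard Gaussian vector. Put $\mathcal T(t)=\E[\sigma(\boldsymbol u^\top\x)\sigma(\boldsymbol u^\top\x')]$, and define $\dot{\mathcal T}(t)$ in the same way with $\sigma'$ in place of $\sigma$.

\begin{theorem}[{\citep[Theorems 2 and 3]{ks23}}]\label{thm:ks}
As $M\to\infty$, the NTK at initialization of an ensemble with a finite architecture $A$ converges in probability to
\[
\Theta_A(t)=\sum_d\mathcal Q(d)\bigl(d\,t\,\mathcal T(t)^{d-1}\dot{\mathcal T}(t)+\mathcal T(t)^d\bigr).
\]
\end{theorem}

For an infinite architecture we define $\Theta_A$ by the same series. Put $s=2\mathcal T$. The Hermite expansion of $\sigma$ gives $s(t)=\frac12+\sum_{k\text{ odd}}s_kt^k$ with $s_k\ge0$, and $\dot{\mathcal T}=\mathcal T'$~\citep{dfs}. Since $\frac14<\mathcal T(1)<\frac12$, we can define
\begin{equation}\label{eq:const}
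\rho=s(1)\in(\tfrac12,1),\qquad\beta=\log_2(1/\rho)\in(0,1),\qquad\mu=s'(1)/\rho\in(0,\infty).
\end{equation}
For the scaled error function, the closed form in~\citep{ks22} reads
\begin{equation}\label{eq:erf}
s(t)=\frac12+\frac1\pi\arcsin(\kappa t),\qquad\kappa=\frac{\alpha^2}{\alpha^2+1/2}.
\end{equation}
In this notation, Theorem~\ref{thm:ks} says that
\[
\Theta_A=\sum_dp_d\Theta_d,\qquad\Theta_d(t)=\bigl(t\,s(t)^d\bigr)',\qquad Z_d:=\Theta_d(1)=\rho^d(1+\mu d).
\]
Rescaling a kernel only rescales the learning rate. We therefore put $Z_A=\Theta_A(1)$ and work with $\Psi_A=\Theta_A/Z_A$ and $\Psi_d=\Theta_d/Z_d$.

More generally, a \emph{model} $A$ is a dot-product kernel $\Psi_A(t)=\sum_{k\ge0}b_k(A)t^k$ with $b_k(A)\ge0$ and $\sum_kb_k(A)=1$. The normalized NTKs of fully connected networks are also of this form. We write $\|\cdot\|_A$ for the norm of the reproducing kernel Hilbert space (RKHS). If $S_d$ is the sum of $d$ independent variables with generating function $s/\rho$, then
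\begin{equation}\label{eq:walk}
b_k(\PB_d)=\frac{k+1}{1+\mu d}\Pr(S_d=k),\qquad\E S_d=\mu d.
\end{equation}

A \emph{forest} is an ensemble that mixes finitely many architectures in fixed proportions. The NTK is a sum over trees, so its limit is the corresponding mixture of kernels. In particular, perfect trees of depth $d$ in proportions $w_d/Z_d$ give the model $\sum_dw_d\Psi_d$, for any finitely supported probability vector $w$.

\subsection{Training Cost}
A \emph{task} is a distribution $P$ of a unit vector $\x$ and a label $y\in[-1,1]$. The test error, or \emph{risk}, of $f$ is $\Risk(f)=\E(f(\x)-y)^2$. In the infinite limit, with the initial output shifted to zero, gradient descent on the squared loss takes the form~\citep{jacot,lee,ks23}
\begin{equation}\label{eq:gd}
f_0=0,\qquad f_{\tau+1}=f_\tau+\eta_\tau\sum_{(\x,y)\in\text{batch }\tau}\bigl(y-f_\tau(\x)\bigr)\Psi_A(\x^\top\cdot\,).
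\end{equation}
We take (\ref{eq:gd}) as the definition of training.

A \emph{gradient method} draws independent examples from $P$, runs (\ref{eq:gd}), and outputs a convex combination of the iterates. It may form batches in any way and reuse examples. Its learning rates must satisfy $0\le\eta_\tau\le1/\lambda_{\max}$, where $\lambda_{\max}$ is the largest eigenvalue of the kernel matrix of the batch. Its \emph{cost} is the sum of the batch sizes, that is, the number of per-example gradient evaluations. Let $\cost_A(P,\varepsilon)$ be the least integer $N\ge1$ such that some gradient method of cost at most $N$, tuned in any way to $P$, has expected risk at most $\varepsilon$.

\emph{One-pass SGD} uses one fresh example per step and a constant learning rate $\eta$, and outputs the average of $f_0,\dots,f_{n-1}$. Its cost is at most its sample size $n$.

\section{Theoretical Results}
We compare two models in Section~\ref{sec:two}, and then study lists of trees in Section~\ref{sec:trees} and forests in Section~\ref{sec:forest}. Throughout, we fix a tolerance $\delta\in(0,1/16)$. Unspecified constants depend only on $\sigma$ and $\delta$. All proofs are in the Appendix.

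\subsection{Comparing Two Architectures}\label{sec:two}
We write $f\preceq g$ if the power series $g-f$ has nonnegative coefficients. The \emph{exchange rate} from a model $A$ to a model $B$ is
\[
r(A,B)=\sup_{k:\,b_k(A)>0}\frac{b_k(A)}{b_k(B)}=\inf\{r:\Psi_A\preceq r\Psi_B\}\in[1,\infty].
\]

\begin{theorem}\label{thm:rate}
Let $A$ and $B$ be models, and let $r=r(A,B)$.
\begin{enumerate}[label=(\alph*)]
\item Let $P$ be any task and let $\|g\|_A^2\le N$. This holds, in particular, if $g$ is an output of a gradient method of cost $N$ with the model $A$. Then one-pass SGD with the model $B$, $\eta=\delta/3$ and $n\ge6rN/\delta^2$ has expected risk at most $\Risk(g)+\delta$.
\item Taking the supremum over all $P$ and $\varepsilon$ with a finite denominator,
\[
\frac r{528}\le\sup_{P,\varepsilon}\frac{\cost_B(P,\varepsilon+\delta)}{\cost_A(P,\varepsilon)}\le\frac{7r}{\delta^2}.
\]
\end{enumerate}
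\end{theorem}

Part (a) combines Aronszajn's inclusion theorem~\citep{aronszajn} with the loss bound of Cesa-Bianchi, Long and Warmuth~\citep{clw}. It also applies when $g$ is kernel regression on $n$ examples with ridge $\lambda\ge0$, with $N=n/(\lambda_{\min}+\lambda)$, where $\lambda_{\min}$ is the smallest eigenvalue of the kernel matrix. Part (b) shows that the exchange rate is realized by actual tasks. These tasks are mixtures of parities. On them, our lower bounds for trees and forests also hold for the number of \emph{samples} used by kernel regression with any ridge, including the ridge-less regression of~\citep{ks23} (Lemma~\ref{lem:hard}).

We can now define the central quantity. The \emph{overhead} of a finite list $\mathcal B$ of models is
\[
\Ov_D(\mathcal B)=\sup_{A\in\mathcal A_D}\ \sup_{P,\varepsilon}\ \min_{B\in\mathcal B}\frac{\cost_B(P,\varepsilon+\delta)}{\cost_A(P,\varepsilon)}.
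\]
The list is fixed in advance, while its best member is selected separately for each task. Theorem~\ref{thm:rate} gives
\begin{equation}\label{eq:cover}
\Ov_D(\mathcal B)\le7\delta^{-2}\max_{A\in\mathcal A_D}\min_{B\in\mathcal B}r(A,B).
\end{equation}

\subsection{Searching over Trees}\label{sec:trees}
Suppose first that all trees of an ensemble share one architecture, as in~\citep{ks23}.

\begin{theorem}\label{thm:trees}
Let $\sigma$ be the scaled error function and let $\gamma=\beta(1-\beta)/2$. There are $c,C>0$ such that, for all large $D$ and all $1\le m\le D$,
\[
c\,D^{-2}\,2^{\gamma D/m}\le\inf_{\mathcal B}\Ov_D(\mathcal B)\le C\,D^2\,2^{\gamma D/m}.
\]
The infimum is over all lists of $m$ architectures, of any finite or infinite depth. The upper bound is attained by explicit trees of depth $D$, and it holds for every decision function.
\end{theorem}

The obstruction is that leaves come in whole numbers. To learn low-degree targets quickly, a tree needs a leaf at a small depth $\ell$. That leaf alone contributes at least $(\rho/2)^\ell$ to $Z_A$, whereas all leaves at depth $D$ together contribute at most $\rho^D(1+\mu D)$. Hence a shallow leaf limits the learning rate and slows down the deep leaves. Each candidate can serve only an interval of compromises between the two, and an optimal list places these intervals side by side.

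\begin{corollary}
With the scaled error function, lists of $m\le D$ architectures can achieve an overhead polynomial in $D$ if and only if $m=\Omega(D/\log D)$.
\end{corollary}

The exponent in the lower bound uses (\ref{eq:erf}). A single architecture also fails for other smooth decision functions, such as the logistic sigmoid.

\begin{proposition}\label{pro:smooth}
If $\sigma$ has bounded derivatives of all orders, then $\inf_B\Ov_D(\{B\})$, taken over all architectures $B$, grows faster than every power of $D$.
\end{proposition}

\subsection{Replacing the Search by One Forest}\label{sec:forest}
A forest is free of this obstruction, because it can contain an arbitrarily small proportion of shallow trees. The \emph{square forest} $\SF_D$ consists of perfect trees of depths $d_i=\min(i^2,D)$, for $i=1,\dots,\lceil\sqrt D\rceil$, in proportions $1/Z_{d_i}$. Its model is
\[
\Psi_{\SF_D}=\frac1{\lceil\sqrt D\rceil}\sum_i\Psi_{d_i}.
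\]

\begin{theorem}\label{thm:forest}
For every decision function, every $D\ge1$, and every architecture or forest $A$ of depth at most $D$,
\[
r(A,\SF_D)\le18\lceil\sqrt D\rceil.
\]
Consequently, on any task, if some such $A$ reaches risk $\varepsilon$ at cost $N$, then one-pass SGD with $\SF_D$ and $\eta=\delta/3$ has expected risk at most $\varepsilon+\delta$ whenever $n\ge108\lceil\sqrt D\rceil N/\delta^2$.
\end{theorem}

Neither the forest nor its learning rate depends on the task. The reason for using squares is visible in (\ref{eq:walk}). A tree of depth $d$ spreads its coefficients over a range of about $\sqrt d$ degrees, so depths within $\sqrt d$ of each other do the same work. The next theorem shows that the factor $\sqrt D$ is necessary and that further search gains very little.

\begin{theorem}\label{thm:opt}
Suppose that $\sum_kk^2s_k<\infty$, which holds whenever $\sigma'$ is Lipschitz. There are $c,C>0$ such that the following holds for all large $D$.
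\begin{enumerate}[label=(\alph*)]
\item For every $m\ge1$, every list $\mathcal B$ of $m$ models has $\Ov_D(\mathcal B)\ge c\sqrt D/\log(2m)$.
\item For $1\le m\le2^{\sqrt D}$, an explicit list $\mathcal B$ of at most $m$ forests has $\Ov_D(\mathcal B)\le C\sqrt D/\log(2m)$.
\end{enumerate}
\end{theorem}

Training $m$ candidates side by side multiplies the cost by $m$. Since $m/\log(2m)$ is bounded away from zero, we obtain the following.

\begin{corollary}
Under the assumption of Theorem~\ref{thm:opt}, the single forest $\SF_D$ minimizes $|\mathcal B|\cdot\Ov_D(\mathcal B)$ over all finite lists of models, up to a constant factor, for all large $D$.
\end{corollary}

\section{Case Study: Decision Lists and Perfect Trees}
In this section $\sigma$ is the scaled error function. The \emph{decision list} $\DL_L$ has one leaf at each depth $d<L$ and two at depth $L$. We allow $L=\infty$.

\subsection{Entropy of an Architecture}
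Let $H(A)=\sum_dd\,p_d$. This is the Shannon entropy of the leaf reached by tossing a fair coin at every node, so it is at most $\log_2$ of the number of leaves.

\begin{proposition}\label{pro:entropy}
For every $\alpha>0$ and every architecture $A$ with $H(A)<\infty$, we have $\Theta_A\preceq2H(A)\Theta_2$ and
\[
\frac12H(A)\frac{Z_2}{Z_A}\le r(A,\PB_2)\le2H(A)\frac{Z_2}{Z_A}.
\]
\end{proposition}

\subsection{Degeneracy}
\begin{corollary}\label{cor:dl}
For every $\alpha>0$ and $2\le L\le\infty$,
\[
r(\DL_L,\PB_2)\le16\qquad\text{and}\qquad r(\PB_2,\DL_L)\le16.
\]
Moreover, $\Ov_D(\{\DL_L\})=\Theta(2^{\beta D})$ and $\Ov_D(\{\PB_D\})=\Theta(D\,2^{(1-\beta)D})$.
\end{corollary}

Kanoh and Sugiyama~\citep{ks23} observed on benchmark data that deepening a decision list does not harm its accuracy. Corollary~\ref{cor:dl} gives a guarantee of this kind on every distribution. It also shows that deepening cannot help by more than a constant factor. The degeneracy of perfect trees, in turn, is one side of a trade-off. A deep perfect tree is exponentially slower than a decision list on some tasks and exponentially faster on others. Since $\gamma<\min(\beta,1-\beta)$, both have exponentially larger overhead than the best single architecture.

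\section{Discussions}
{\bf Spectral analyses of depth.}
Deep and shallow ReLU networks have essentially the same RKHS on a sphere of fixed dimension~\citep{bietti,chenxu}. Equality of the spaces does not bound the ratio of the norms uniformly in depth and dimension, and this ratio is what we study. Coefficient ratios are a known criterion for RKHS inclusion~\citep{zhangzhao}, and parities are a standard source of lower bounds for kernels~\citep{malach}. The closest study of depth selection is by Yang and Salman~\citep{yang}. They computed NTK spectra on the Boolean cube and observed that targets of different degrees prefer different depths. For trees, our theorems determine the price of not knowing the degrees.

{\bf Analogy with universal coding.}
The number $\log r(A,B)$ is the worst-case regret of coding with $b(B)$ instead of $b(A)$. The case $m=1$ of Theorem~\ref{thm:opt} is thus a form of Shtarkov's minimax problem~\citep{shtarkov}, and the square depths follow the usual spacing by Fisher information~\citep{rissanen}. Mixing tree sizes was proposed as a heuristic by Friedman and Popescu~\citep{friedman}. Our results show that mixing is necessary in the present setting and give a mixture of optimal order.

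{\bf Limitations.}
The results concern the kernel limit (\ref{eq:gd}), and the cost does not count the arithmetic inside the trees. The upper bounds charge a competitor for every pass over its data, so they are weak against ridge-less regression with a badly conditioned kernel matrix. The lower bounds are asymptotic in $D$ and use tasks of large dimension. They apply to lists fixed in advance. They do not cover adaptive searches or methods that learn the kernel, such as multiple kernel learning~\citep{lanckriet}.

\section{Conclusions}
We have determined how much a search over a fixed list of architectures can gain for infinite soft tree ensembles. If all trees share one shape, $m$ trials leave an overhead of $2^{\gamma D/m+O(\log D)}$ with the scaled error function. If shapes may be mixed, one explicit forest has overhead $\Theta(\sqrt D)$, and no list of candidates improves on it by more than a constant once every trial is paid for.

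\begin{thebibliography}{99}
\bibitem{aronszajn} N.~Aronszajn. Theory of reproducing kernels. \emph{Transactions of the AMS}, 68, 1950.
\bibitem{barzilai} D.~Barzilai and O.~Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
\bibitem{bietti} A.~Bietti and F.~Bach. Deep equals shallow for ReLU networks in kernel regimes. \emph{ICLR}, 2021.
\bibitem{clw} N.~Cesa-Bianchi, P.~M.~Long, and M.~K.~Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Transactions on Neural Networks}, 7, 1996.
\bibitem{chenxu} L.~Chen and S.~Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. \emph{ICLR}, 2021.
\bibitem{cover} T.~M.~Cover and J.~A.~Thomas. \emph{Elements of Information Theory}. Wiley, 2006.
\bibitem{dfs} A.~Daniely, R.~Frostig, and Y.~Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
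\bibitem{malach} A.~Daniely and E.~Malach. Learning parities with neural networks. \emph{NeurIPS}, 2020.
\bibitem{friedman} J.~H.~Friedman and B.~E.~Popescu. Predictive learning via rule ensembles. \emph{Annals of Applied Statistics}, 2, 2008.
\bibitem{frosst} N.~Frosst and G.~Hinton. Distilling a neural network into a soft decision tree. arXiv:1711.09784.
\bibitem{jacot} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{ks22} R.~Kanoh and M.~Sugiyama. A neural tangent kernel perspective of infinite tree ensembles. \emph{ICLR}, 2022. arXiv:2109.04983.
\bibitem{ks23} R.~Kanoh and M.~Sugiyama. Analyzing tree architectures in ensembles via neural tangent kernel. \emph{ICLR}, 2023. arXiv:2205.12904.
\bibitem{kontschieder} P.~Kontschieder, M.~Fiterau, A.~Criminisi, and S.~Rota Bul\`o. Deep neural decision forests. \emph{ICCV}, 2015.
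\bibitem{lanckriet} G.~Lanckriet, N.~Cristianini, P.~Bartlett, L.~El~Ghaoui, and M.~I.~Jordan. Learning the kernel matrix with semidefinite programming. \emph{JMLR}, 5, 2004.
\bibitem{lee} J.~Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. \emph{NeurIPS}, 2019.
\bibitem{rissanen} J.~Rissanen. Fisher information and stochastic complexity. \emph{IEEE Transactions on Information Theory}, 42, 1996.
\bibitem{shtarkov} Y.~M.~Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23, 1987.
\bibitem{vu} B.~D.~Vu and D.~S.~Watson. Minimax rates and spectral distillation for tree ensembles. arXiv:2605.11841.
\bibitem{yang} G.~Yang and H.~Salman. A fine-grained spectral perspective on neural networks. arXiv:1907.10599.
\bibitem{zhangzhao} H.~Zhang and L.~Zhao. On the inclusion relation of reproducing kernel Hilbert spaces. \emph{Analysis and Applications}, 11, 2013.
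\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Proofs}
We use Aronszajn's theorem~\citep{aronszajn} in the following form. If $K$, $K'$ and $rK'-K$ are positive semidefinite kernels, then $\|f\|_{K'}^2\le r\|f\|_K^2$ for every $f$ in the RKHS of $K$. Every power of $\x^\top\x'$ is positive semidefinite, so
\begin{equation}\label{eq:aron}
\|f\|_B^2\le r(A,B)\|f\|_A^2.
\end{equation}
The map $f\mapsto(tf)'$ preserves $\preceq$. Since $s\succeq\frac12$, it follows that
\begin{equation}\label{eq:deepen}
\Theta_d\preceq2^{\ell-d}\Theta_\ell\qquad(d\le\ell).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:rate}}
\begin{lemma}\label{lem:norm}
Every output $f$ of a gradient method of cost $N$ satisfies $\|f\|_A^2\le N$. Kernel regression on $n$ examples with ridge $\lambda\ge0$ satisfies $\|f\|_A^2\le n/(\lambda_{\min}+\lambda)$.
\end{lemma}
\begin{proof}
Let $K$, $\boldsymbol y$ and $\boldsymbol f$ be the kernel matrix, the labels and the values of $f_\tau$ on a batch, and put $\boldsymbol e=\boldsymbol y-\boldsymbol f$. Since $\eta_\tau\lambda_{\max}\le1$,
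\[
\|f_{\tau+1}\|_A^2-\|f_\tau\|_A^2=2\eta_\tau\boldsymbol f^\top\boldsymbol e+\eta_\tau^2\boldsymbol e^\top K\boldsymbol e\le\eta_\tau\bigl(2\boldsymbol f^\top\boldsymbol e+\|\boldsymbol e\|^2\bigr)=\eta_\tau\bigl(\|\boldsymbol y\|^2-\|\boldsymbol f\|^2\bigr).
\]
The diagonal of $K$ is $1$, so $\eta_\tau\le1$ and the right side is at most the batch size. Summing over $\tau$ and using convexity proves the first claim. For the second, the squared norm is $\boldsymbol y^\top K(K+\lambda I)^{-2}\boldsymbol y\le n/(\lambda_{\min}+\lambda)$.
\end{proof}

\begin{lemma}[after \citep{clw}]\label{lem:sgd}
For $0<\eta<1$ and every $g$ in the RKHS of $B$, the output $\bar f$ of one-pass SGD with the model $B$ satisfies
\[
\E\Risk(\bar f)\le\frac{\Risk(g)}{1-\eta}+\frac{\|g\|_B^2}{\eta n}.
\]
\end{lemma}
\begin{proof}
For the example $(\x,y)$ of step $\tau$, put $u=y-f_\tau(\x)$ and $v=y-g(\x)$. Using $2uv\le(1-\eta)u^2+v^2/(1-\eta)$,
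\[
\|f_{\tau+1}-g\|_B^2-\|f_\tau-g\|_B^2=2\eta u(v-u)+\eta^2u^2\le-\eta u^2+\frac{\eta v^2}{1-\eta}.
\]
The example is fresh, so $\E u^2=\E\Risk(f_\tau)$ and $\E v^2=\Risk(g)$. Sum over $0\le\tau<n$ and use the convexity of $\Risk$.
\end{proof}

All our lower bounds come from the next lemma. It builds one task that is hard for a whole list.

\begin{lemma}\label{lem:hard}
Let $A$ be a model, $\mathcal B$ a finite list of models, and $\Lambda>0$. Let $k_1,\dots,k_j\ge1$ be degrees, not necessarily distinct, or let $j=1$ and $k_1=0$. Suppose that all $b_{k_i}(A)$ are positive and that each $B\in\mathcal B$ satisfies
\begin{equation}\label{eq:weak}
b_{k_i}(B)\le b_{k_i}(A)/\Lambda
\end{equation}
for at least half of the indices $i$. Then there are a task $P$ and a real number $N\ge1$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item One-pass SGD with $A$ reaches expected risk $1/16$ with at most $33N$ examples.
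\item If $B\in\mathcal B$ and $\|f\|_B^2\le\Lambda N/16$, then $\Risk(f)\ge1/8$.
\item If $B\in\mathcal B$ and $n\le(1-b_0(B))\Lambda N/32$, then with probability at least $0.99$, kernel regression with $B$ on $n$ examples has risk at least $1/8$ for every ridge $\lambda\ge0$.
\end{enumerate}
In particular, every $B\in\mathcal B$ satisfies $\cost_B(P,\frac1{16}+\delta)\ge\frac\Lambda{528}\cost_A(P,\frac1{16})$.
\end{lemma}

For trees and forests, $b_0(B)\le1/(2\rho)<1$, so the extra factor in (iii) is a constant.

\begin{proof}
{\bf The task.}
Assume first that all $k_i\ge1$. For a large $N$, put $\omega=j/N$ and define $\theta_i>0$ by
\[
k_i!\,b_{k_i}(A)\,\theta_i^{k_i}=\omega.
\]
Take disjoint blocks of coordinates $I_1,\dots,I_j$ with $|I_i|=k_i$, and $G$ further coordinates. To draw an example, choose independently and uniformly an index $i$, signs $\boldsymbol z\in\{\pm1\}^{k_i}$, and one of the $G$ further coordinates, say $J$. The input equals $\sqrt{\theta_i}\,\boldsymbol z$ on $I_i$, $\sqrt{1-k_i\theta_i}$ at $J$, and $0$ elsewhere. The label is $y=\prod_lz_l$.

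As $N\to\infty$, we have $(k_i\theta_i)^{k_i+1}=o(\omega)$. We can therefore fix $N$, and then $G$, such that
\begin{equation}\label{eq:choice}
k_i\theta_i\le\tfrac12,\qquad(k_i\theta_i)^{k_i+1}+1/G\le\omega/\Lambda\quad\text{for all }i,\qquad G\ge100(\Lambda N)^2.
\end{equation}

{\bf Proof of (i).}
Put $g_i(\x)=\theta_i^{-k_i/2}\prod_{l\in I_i}x_l$ and $g=\sum_ig_i$, so that $y=g(\x)$. The expansion of $\Psi_A(\x^\top\x')$ into monomials is a sum of positive semidefinite terms, among which are the $j$ distinct terms $\omega g_i(\x)g_i(\x')$. Aronszajn's theorem gives $\|g\|_A^2\le j/\omega=N$. Now apply Lemma~\ref{lem:sgd} with $\eta=\frac12$ and $n=\lceil32N\rceil$.

{\bf Proof of (ii).}
Let $\phi_i=\E[y\,\Psi_B(\x^\top\cdot\,)\mid i]$, an element of the RKHS of $B$. The inner product of two inputs with different indices does not depend on their signs. Hence the $\phi_i$ are orthogonal.

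For $k$ uniform signs, $\E[(\sum_lz_l)^a\prod_lz_l]$ is $0$ for $a<k$, equals $k!$ for $a=k$, and lies in $[0,k^a]$ for $a>k$. Two independent inputs share $J$ with probability $1/G$, and $|\Psi_B|\le1$. Therefore
\[
\|\phi_i\|_B^2\le k_i!\,b_{k_i}(B)\,\theta_i^{k_i}+(k_i\theta_i)^{k_i+1}+1/G.
\]
Let $U$ be the set of indices that satisfy (\ref{eq:weak}). By (\ref{eq:choice}), $\|\phi_i\|_B^2\le2\omega/\Lambda$ for $i\in U$.

Put $c_i=\E[yf(\x)\mid i]=\langle f,\phi_i\rangle_B$. Bessel's inequality gives $\sum_{i\in U}c_i^2\le(2\omega/\Lambda)(\Lambda N/16)=j/8$. Since $y=\pm1$ and $|U|\ge j/2$,
\[
\Risk(f)\ge\frac1j\sum_{i\in U}(1-c_i)^2\ge\frac1j\Bigl(\sqrt{j/2}-\sqrt{j/8}\Bigr)^2=\frac18.
\]

{\bf Proof of (iii).}
By (\ref{eq:choice}), the $n$ examples have distinct coordinates $J$ with probability at least $0.99$. Let $\boldsymbol v_a$ be the part of the $a$th input that lies in the blocks. The kernel matrix is then the positive semidefinite matrix $(\Psi_B(\boldsymbol v_a^\top\boldsymbol v_{a'}))$ plus a diagonal matrix with entries $1-\Psi_B(\|\boldsymbol v_a\|^2)\ge(1-b_0(B))/2$. Lemma~\ref{lem:norm} gives $\|f\|_B^2\le\Lambda N/16$, and (ii) applies.

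{\bf Degree zero.}
If $j=1$ and $k_1=0$, use an empty block, $y=g=1$ and $\omega=1/N=b_0(A)$. For large $G$ we have $\|\phi_1\|_B^2\le b_0(B)+1/G\le2\omega/\Lambda$, and the arguments above apply unchanged.

The final claim follows from (i), (ii), Lemma~\ref{lem:norm} and $\delta<1/16$, since $16\cdot33=528$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(a) Outputs of gradient methods satisfy the hypothesis by Lemma~\ref{lem:norm}. We may assume $\Risk(g)\le1$, since otherwise we can replace $g$ by $0$. By (\ref{eq:aron}) and Lemma~\ref{lem:sgd},
\[
\E\Risk(\bar f)\le\Risk(g)+\frac\eta{1-\eta}+\frac{rN}{\eta n}\le\Risk(g)+\frac\delta2+\frac\delta2.
\]

(b) If $\cost_A(P,\varepsilon)=N$, then some output $g$ has $\Risk(g)\le\varepsilon$ and $\|g\|_A^2\le N$. Part (a) gives the upper bound, because $\lceil6rN/\delta^2\rceil\le7rN/\delta^2$. For the lower bound, take any $0<\Lambda<r$ and apply Lemma~\ref{lem:hard} with a single degree at which the ratio of the coefficients exceeds $\Lambda$.
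\end{proof}

\subsection{Proof of Theorem~\ref{thm:trees}}
\begin{proof}
Put $V=1+\mu D$. For an architecture $A$, put $Y_A=\sum_dp_d(A)\rho^d$. Then $Y_A\le Z_A$, and $Z_A\le VY_A$ if $A\in\mathcal A_D$. Recall that $2\rho=2^{1-\beta}$ and $\rho/2=2^{-(1+\beta)}$. Define
\[
a_*=\frac{\beta D}{1+\beta},\qquad h=\frac{a_*}{2m},\qquad\text{so that}\qquad(\rho/2)^{a_*}=\rho^D,\qquad(1-\beta^2)h=\frac{\gamma D}m.
\]
We take $D$ so large that $a_*\ge2$.

{\bf The candidates.}
For an integer $2\le\ell\le a_*$, put $Y=(\rho/2)^\ell$. Let $B_\ell$ have no leaves at depths smaller than $\ell$, and
\[
\mathcal Q(d)=\Bigl\lceil\frac{2^d}{4D}\min(1,Y\rho^{-d})\Bigr\rceil\qquad(\ell\le d<D).
\]
These leaves have $\sum_{d<D}p_d\le\frac14+2^{1-\ell}\le\frac34$. We put the remaining mass at depth $D$, which gives an architecture by Kraft's theorem. It satisfies
\[
p_\ell(B_\ell)\ge2^{-\ell},\qquad p_d(B_\ell)\ge\frac{\min(1,Y\rho^{-d})}{4D}\quad(\ell\le d\le D).
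\]
Moreover $Y_{B_\ell}\le Y/4+\sum_{d\ge\ell}(\rho/2)^d+\rho^D\le4Y$, and so $Z_{B_\ell}\le4VY$.

{\bf Upper bound.}
Let $A\in\mathcal A_D$. Since $\rho^D\le Y_A\le1$, we can write $Y_A=(\rho/2)^a$ with a real $a\in[0,a_*]$. We treat the deep and the shallow leaves of $A$ separately.

For $\ell\le d\le D$, the bound $p_d(A)\le\min(1,Y_A\rho^{-d})$ gives
\[
\frac{p_d(A)/Z_A}{p_d(B_\ell)/Z_{B_\ell}}\le16DV\,\frac{\min(1/Y_A,\rho^{-d})}{\min(1/Y,\rho^{-d})}\le16DV\max\bigl(1,2^{(1+\beta)(a-\ell)}\bigr).
\]

If $A$ has a leaf at depth $d$, then $(\rho/2)^d\le Y_A$, and so $d\ge a$. Hence $\sum_dp_d(A)2^{-d}\le(2\rho)^{-a}Y_A$. Using (\ref{eq:deepen}) and $\Psi_{B_\ell}\succeq\Theta_\ell/(4V\rho^\ell)$, we obtain
\[
\frac1{Z_A}\sum_{d<\ell}p_d(A)\Theta_d\preceq2^\ell(2\rho)^{-a}\Theta_\ell\preceq4V\,2^{(1-\beta)(\ell-a)}\Psi_{B_\ell}.
\]
Adding the two parts gives
\begin{equation}\label{eq:cand}
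r(A,B_\ell)\le20DV\max\bigl(2^{(1+\beta)(a-\ell)},\,2^{(1-\beta)(\ell-a)}\bigr).
\end{equation}

For $i=1,\dots,m$, put $\ell_i^*=(2i-1+\beta)h$ and $\ell_i=\max(2,\lfloor\ell_i^*\rfloor)$. The intervals $[\ell_i^*-(1+\beta)h,\ \ell_i^*+(1-\beta)h]$ cover $[0,a_*]$, and $|\ell_i-\ell_i^*|\le2$. If $a$ lies in the $i$th interval, the maximum in (\ref{eq:cand}) with $\ell=\ell_i$ is at most $16\cdot2^{\gamma D/m}$. By (\ref{eq:cover}), the list $B_{\ell_1},\dots,B_{\ell_m}$ attains the upper bound. We have not used (\ref{eq:erf}).

{\bf Lower bound: the competitor.}
Now let $B^1,\dots,B^m$ be any architectures, and let $\ell_i$ be the smallest leaf depth of $B^i$. The open intervals $(\ell_i-(1+\beta)h,\ \ell_i+(1-\beta)h)$ have total length $a_*$, so they miss some point $a\in[0,a_*]$. Thus each $i$ satisfies
\[
\ell_i\ge a+(1+\beta)h\quad\text{(too deep)}\qquad\text{or}\qquad\ell_i\le a-(1-\beta)h\quad\text{(too shallow)}.
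\]
Put $a'=\max(1,\lfloor a\rfloor)$, so that $|a'-a|\le1$ and $a'\le a_*$. Let $A$ have one leaf at depth $a'$ and all other leaves at depth $D$. Then $p_D(A)\ge\frac12$ and $Z_A\le2V(\rho/2)^{a'}$.

{\bf Candidates that are too deep fail at degree one.}
The coefficient of $t$ in $\Theta_d$ is $4ds_12^{-d}$, where $s_1=\kappa/\pi>0$. The model $\Psi_{B^i}$ is a convex combination of the $\Psi_d$ with $d\ge\ell_i$. Therefore
\[
b_1(B^i)\le\frac{4s_1}\mu(2\rho)^{-\ell_i},\qquad b_1(A)\ge\frac{2s_1}V(2\rho)^{-a'}.
\]
If $B^i$ is too deep, it follows that
\[
\frac{b_1(A)}{b_1(B^i)}\ge\frac\mu{2V}\,2^{(1-\beta)(\ell_i-a')}\ge\frac\mu{4V}\,2^{\gamma D/m}.
\]

{\bf Candidates that are too shallow fail at a common degree.}
Let $u_d(k)$ be the coefficient of $t^k$ in $(\frac12+\frac1\pi\arcsin t)^d$. Since $\arcsin1=\pi/2$, each $u_d$ is a probability distribution. So is $u_B=\sum_dp_d(B)u_d$ for every architecture $B$, and (\ref{eq:erf}) gives
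\[
b_k(B)=(k+1)\kappa^ku_B(k)/Z_B.
\]
We have $\sum_{k\ge1}u_D(k)\ge\frac12$ and $\sum_{k\ge1}\sum_iu_{B^i}(k)\le m$. Hence some $k\ge1$ satisfies $u_D(k)>0$ and $\sum_iu_{B^i}(k)\le2m\,u_D(k)$. Also $u_A(k)\ge u_D(k)/2$ and $Z_{B^i}\ge(\rho/2)^{\ell_i}$. If $B^i$ is too shallow, it follows that
\[
\frac{b_k(A)}{b_k(B^i)}\ge\frac{Z_{B^i}}{4mZ_A}\ge\frac{2^{(1+\beta)(a'-\ell_i)}}{8mV}\ge\frac{2^{\gamma D/m}}{32mV}.
\]

Since $m\le D$, every candidate satisfies (\ref{eq:weak}) at one of the two degrees $(1,k)$, with $\Lambda$ a constant multiple of $D^{-2}2^{\gamma D/m}$. Lemma~\ref{lem:hard} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:smooth}}
\begin{proof}
Fix $c>0$ and suppose that $\Ov_D(\{B\})\le D^c$. By Theorem~\ref{thm:rate}, $r(A,B)\le528D^c$ for all $A\in\mathcal A_D$. Let $\ell$ be the smallest leaf depth of $B$. We have $b_0(B)\le(2\rho)^{-\ell}$, while $b_0(\PB_1)$ is a positive constant. Hence $\ell=O(\log D)$ and $Z_B\ge(\rho/2)^\ell\ge D^{-O(1)}$, with constants that may depend on $c$. The total weight of the $\Psi_d$ with $d>\sqrt D$ in $\Psi_B$ is at most $\max_{d>\sqrt D}Z_d/Z_B$, which decays faster than every power of $D$.

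For a standard Gaussian $z$, the Hermite expansion gives $s^{(p)}(1)=2\E[\sigma^{(p)}(z)^2]<\infty$ for every $p$. Thus $S_1$ has all moments. For $d\le\sqrt D$, (\ref{eq:walk}) and Minkowski's inequality give
\[
\sum_{k\ge\mu D/2}b_k(\PB_d)\le\frac{\E(S_d+1)^{p+1}}{(\mu D/2)^p}=O_p\bigl(D^{(1-p)/2}\bigr).
\]
The same bound therefore holds for $B$. On the other hand, the law of large numbers gives $\sum_{k\ge\mu D/2}b_k(\PB_D)\ge\frac12\Pr(S_D\ge\mu D/2)\ge\frac14$ for large $D$. Hence $r(\PB_D,B)=\Omega_p(D^{(p-1)/2})$. For $p>2c+1$ and large $D$, this is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:forest}}
\begin{lemma}\label{lem:square}
If $a=i^2<d\le b\le(i+1)^2$ with $i\ge1$, then $\Psi_d\preceq\Psi_a+18\Psi_b$.
\end{lemma}
\begin{proof}
Put $q=1-1/(2\rho)\in(0,\frac12)$. We can write $s/\rho=1-q+q\psi$ with $\psi\succeq0$. Then
\begin{equation}\label{eq:binom}
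(1+\mu n)\Psi_n=\sum_j\pi_n(j)\,(t\psi^j)',\qquad\pi_n(j)=\binom njq^j(1-q)^{n-j}.
\end{equation}
We claim that $\pi_d(j)\le\pi_a(j)+9\pi_b(j)$ for all $j$. We may assume $j\le d$. For $n\ge j$,
\[
\frac{\pi_n(j)}{\pi_{n+1}(j)}=\frac{n+1-j}{(1-q)(n+1)}.
\]
If $j\le q(a+1)$, then $j\le a$ and this ratio is at least $1$ for all $n\ge a$. Hence $\pi_d(j)\le\pi_a(j)$.

If $j>q(a+1)$, then for $d\le n<b$ the ratio is at most
\[
1+\frac{q(n-a)}{(1-q)(n+1)}\le\exp\Bigl(\frac{n-a}{a+1}\Bigr).
\]
Here $n-a\le2i$, so
\[
\frac{\pi_d(j)}{\pi_b(j)}\le\exp\Bigl(\frac{i(2i+1)}{i^2+1}\Bigr)\le e^{17/8}<9.
\]
This proves the claim. Insert it in (\ref{eq:binom}), and use $1+\mu a\le1+\mu d$ and $(1+\mu b)/(1+\mu d)\le(i+1)^2/(i^2+1)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
By Lemma~\ref{lem:square}, $\Psi_d\preceq18\sum_i\Psi_{d_i}=18\lceil\sqrt D\rceil\Psi_{\SF_D}$ for every $1\le d\le D$. The model $\Psi_A$ is a convex combination of these $\Psi_d$, so it satisfies the same bound. The second claim follows from Theorem~\ref{thm:rate}(a).
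\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
\begin{proof}
{\bf Lower bound: disjoint ranges of degrees.}
Let $\nu^2\in(0,\infty)$ be the variance of $S_1$. For $D/2\le d<D$, put $W_d=\{k:|k-\mu d|\le2\nu\sqrt D\}$. For large $D$, every $k\in W_d$ satisfies $k\ge\mu d/2>0$. Chebyshev's inequality and (\ref{eq:walk}) then give
\[
\sum_{k\in W_d}b_k(\PB_d)\ge\frac12\cdot\frac34>\frac13.
\]
Choose a set $\mathcal D$ of integers in $[D/2,D)$ that are more than $4\nu\sqrt D/\mu$ apart, with $n=|\mathcal D|=\Omega(\sqrt D)$. The sets $W_d$ with $d\in\mathcal D$ are disjoint.

{\bf Lower bound: random degrees.}
Draw $d$ uniformly from $\mathcal D$, and then draw $k\in W_d$ with probability proportional to $b_k(\PB_d)$. For any model $B$, disjointness gives
\[
\E\Bigl[\frac{b_k(B)}{b_k(\PB_d)}\Bigr]\le\frac3n\sum_{d\in\mathcal D}\sum_{k\in W_d}b_k(B)\le\frac3n.
\]
By Markov's inequality, the inequality
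\begin{equation}\label{eq:markov}
b_k(B)\le\frac{48}n\,b_k(\PB_d)
\end{equation}
fails with probability at most $1/16$.

Draw $j=\lfloor\log_2m\rfloor+1$ such pairs independently. For a given $B$, (\ref{eq:markov}) fails for more than half of them with probability at most $2^j16^{-j/2}=2^{-j}<1/m$. We can therefore fix $j$ pairs such that every $B\in\mathcal B$ satisfies (\ref{eq:markov}) for at least half of them.

{\bf Lower bound: one tree that serves all pairs.}
At each depth $d$ that occurs in a pair, place $\lceil2^d\rho^{D-d}/(2j)\rceil$ leaves. Their total mass is at most $\frac12+2^{1-D/2}\le1$. Put the remaining mass at depth $D$, and call the resulting architecture $A$. Since $\rho/2\le\rho^2$,
\[
\sum_dp_d(A)\rho^d\le\rho^D/2+2(\rho/2)^{D/2}+\rho^D\le4\rho^D.
\]
The weight of $\Psi_d$ in $\Psi_A$, for each depth $d$ in a pair, is therefore
\[
\frac{p_d(A)Z_d}{Z_A}\ge\frac{1+\mu d}{8j(1+\mu D)}\ge\frac1{16j}.
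\]
Thus $b_k(A)\ge b_k(\PB_d)/(16j)>0$ for every pair $(d,k)$. Together with (\ref{eq:markov}), this allows us to apply Lemma~\ref{lem:hard} with $\Lambda=n/(768j)$, which proves (a).

{\bf Upper bound.}
Now put $n=\lceil\sqrt D\rceil$ and $J=\max(1,\lfloor(\log_2m)/3\rfloor)\le n$. Split the square depths $d_1,\dots,d_n$ into $J$ nonempty groups of size at most $\lceil n/J\rceil$. For every vector of nonnegative integers $(n_1,\dots,n_J)$ with sum $2J$, form the forest whose model spreads the weight $n_l/(2J)$ evenly over the $\Psi_{d_i}$ of group $l$. There is one such vector if $J=1$, and there are at most $2^{3J}\le m$ otherwise.

Let $A\in\mathcal A_D$. By Lemma~\ref{lem:square}, $\Psi_A\preceq19\sum_iv_i\Psi_{d_i}$ for some probability vector $v$. Let $V_l$ be the mass of $v$ on group $l$. Since $\sum_l\lceil JV_l\rceil\le2J$, some forest $B$ in the list has $n_l\ge JV_l$ for all $l$. It gives each $\Psi_{d_i}$ a weight of at least $v_i/(2\lceil n/J\rceil)$. Hence $r(A,B)\le38\lceil n/J\rceil=O(\sqrt D/\log(2m))$, and (\ref{eq:cover}) proves (b).
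\end{proof}

\subsection{Proof of Proposition~\ref{pro:entropy}}
\begin{proof}
Put $v(t)=\frac1\pi\arcsin t$ and $\tilde s=\frac12+v$. The coefficient of $t^k$ in $\Theta_d$ is $(k+1)\kappa^k$ times that in $\tilde s^d$. Thus $\Theta_A\preceq c\,\Theta_2$ if and only if $\sum_dp_d\tilde s^d\preceq c\,\tilde s^2$. It suffices to show that the least such $c$ lies in $[H(A)/2,\,2H(A)]$.

{\bf Lower bound.}
Multiply the inequality between the coefficients of degree $k$ by $1-t^k$, where $0<t<1$, and sum over $k$. Since $\tilde s(1)=1$, this gives $\sum_dp_d(1-\tilde s(t)^d)\le c(1-\tilde s(t)^2)$. Dividing by $1-\tilde s(t)$ and letting $t\uparrow1$ yields $H(A)\le2c$.

{\bf Upper bound.}
We show that $\tilde s^d\preceq2d\,\tilde s^2$ for every $d\ge1$. We first replace the binomial weights in $\tilde s^d$ by the Poisson weights $P_\lambda(i)=e^{-\lambda}\lambda^i/i!$.

The maximum of $\sqrt\lambda P_\lambda(i)$ over $\lambda$ is $(i+\frac12)^{i+1/2}e^{-i-1/2}/i!$. From $i-1$ to $i$, its logarithm changes by $\int_{i-1/2}^{i+1/2}\log x\,dx-\log i\le0$. Hence $P_\lambda(i)\le(2e\lambda)^{-1/2}$. Stirling's bound gives $P_d(d)\ge1/(e\sqrt d)$. Consequently
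\[
\binom dj2^{-d}=\frac{P_{d/2}(j)P_{d/2}(d-j)}{P_d(d)}\le2P_{d/2}(j),\qquad\text{and so}\qquad\tilde s^d\preceq2e^{-d/2}e^{dv}.
\]

Put $a=d/\pi$. The function $f=e^{dv}=e^{a\arcsin t}$ solves $(1-t^2)f''-tf'=a^2f$. Its coefficients therefore satisfy
\[
c_1=a,\qquad c_2=a^2/2,\qquad(k+1)(k+2)c_{k+2}=(k^2+a^2)c_k.
\]
For $k\ge1$, the coefficients of $\arcsin t$ and of $(\arcsin t)^2$ obey the same recursion with $a=0$, and their leading coefficients are $1$. Euler's products are
\[
\prod_{k\text{ odd}}\Bigl(1+\frac{a^2}{k^2}\Bigr)=\cosh\frac d2,\qquad\prod_{k\ge2\text{ even}}\Bigl(1+\frac{a^2}{k^2}\Bigr)=\frac{\sinh(d/2)}{d/2}.
\]
Comparing the recursions gives $e^{dv}\preceq1+d\cosh(d/2)\,v+d\sinh(d/2)\,v^2$. The constant term of $\tilde s^d$ is $2^{-d}$, so
\[
\tilde s^d\preceq2^{-d}+2d\,v+d\,v^2\preceq2d\bigl(\tfrac14+v+v^2\bigr)=2d\,\tilde s^2.
\]
Averaging with the weights $p_d$ completes the proof.
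\end{proof}

\subsection{Proof of Corollary~\ref{cor:dl}}
\begin{proof}
A decision list with $L\ge2$ has $H\le2$ and $p_2\ge\frac14$. By Proposition~\ref{pro:entropy}, $\frac14\Theta_2\preceq\Theta_{\DL_L}\preceq4\Theta_2$. Evaluating at $t=1$ gives $\frac14\le Z_{\DL_L}/Z_2\le4$, and both exchange rates are at most $16$.

By Theorem~\ref{thm:rate}, $\Ov_D(\{B\})$ is within constant factors of $\max_{A\in\mathcal A_D}r(A,B)$. Every $A\in\mathcal A_D$ has $Z_A\ge\mu\rho^DH(A)$. Proposition~\ref{pro:entropy} therefore gives $r(A,\PB_2)=O(\rho^{-D})$, and $A=\PB_D$ attains this order. By the first paragraph, the same holds with $\DL_L$ in place of $\PB_2$.

Finally, (\ref{eq:deepen}) holds with equality in degree zero, so for $d\le D$,
\[
r(\PB_d,\PB_D)=2^{D-d}\frac{Z_D}{Z_d}=(2\rho)^{D-d}\,\frac{1+\mu D}{1+\mu d}.
\]
This is largest at $d=1$, where it is $\Theta(D\,2^{(1-\beta)D})$. Every $\Psi_A$ with $A\in\mathcal A_D$ is a convex combination of the $\Psi_d$, so no architecture gives a larger value.
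\end{proof}

\end{document}
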